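# A Stretched-Exponential Separation between Eluder Dimension and the Space Complexity of Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning–unlearning scheme stores a summary of a dataset and later answers a question about the examples that survive a deletion request. For realizability testing, Cherapanamjeri et al. (2025) showed that the eluder dimension of the hypothesis class bounds the size of the summary from below, and left the corresponding upper bound open. We show that no polynomial upper bound holds. There are classes with $O(n)$ hypotheses, $O(n)$ inputs and eluder dimension $O(\log^2 n)$ for which unlearning on $n$ examples needs $2^{\Omega(\sqrt{\log n})}$ bits. The worst-case space at eluder dimension $d$ therefore lies between $2^{\Omega(d^{1/4})}$ and $O(2^d\log n)$. A second family has eluder dimension $n^{o(1)}$ and needs $n^{1/2-o(1)}$ bits. Both lower bounds hold for arbitrary randomized approximate schemes and a single request. The main tool is a product of directed graphs that removes all transitive triangles while losing only a factor of two in an entropy lower bound.

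## 1 Introduction

Machine unlearning asks a trained system to remove examples on request and then behave as if it had never seen them. A system that keeps its dataset can retrain. A system that keeps only a summary must work from that summary and from the deleted examples, which arrive with the request. The size of the smallest adequate summary is the central-memory space complexity of unlearning.

Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty (2025) studied this quantity for realizability testing, the task of deciding whether some hypothesis in a class $\mathcal H$ over a domain $\mathcal X$ fits all remaining examples. They showed that small VC or Littlestone dimension does not give small space. They also showed that every scheme for $n$ examples needs $\Omega(\min\{n,\mathfrak e(\mathcal H)\})$ bits, where $\mathfrak e(\mathcal H)$ is the eluder dimension. This made the eluder dimension the natural candidate for a characterization. They left the upper bound open (their Table 1 and Open Problem 1): do $\operatorname{poly}(\mathfrak e(\mathcal H),\log|\mathcal X|,\log n)$ bits of central memory always suffice?

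We answer this question in the negative. The required space can be stretched-exponential in the sum of all three parameters.

**Why sequential decoding is not enough.** The usual lower bound hides bits in a dataset and recovers them through deletion requests. A request must list the examples it deletes, so the decoder must already know them. In the basic form of the argument, each recovered bit makes the next request possible, and the requests trace out an eluder sequence. In a class of small eluder dimension, all such sequences are short. We need to show that the summary is large although only a few bits can be decoded in succession.

**Twisted squares.** Our argument shows that some of the deleted examples are useless to the unlearner, because surviving examples mask their effect on the summary. An unlearner that answers the actual requests must then do nearly as well with less information. We turn this observation into an operation on directed graphs, the twisted square. It preserves an entropy lower bound up to a factor of two and leaves no decoding sequence longer than two. Alternating it with the lexicographic product roughly squares the lower bound at each step, while the bound on the eluder dimension grows by a constant factor.

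**Contributions.**

1. *Reduction to masking systems.* We associate hypothesis classes with directed graphs. One graph parameter bounds the space of every scheme from below, and another bounds the eluder dimension from above.
2. *Twisted squares and iteration.* We introduce the twisted square and use it to separate these parameters.
3. *Space lower bounds.* We obtain classes with eluder dimension $O(\log^2 n)$ that need $2^{\Omega(\sqrt{\log n})}$ bits, and classes with eluder dimension $n^{o(1)}$ that need $n^{1/2-o(1)}$ bits.

**Scope.** The results concern realizability testing with central memory and deletion requests of unrestricted size, which is the setting of the open problem. We make no assumption on the form of the summary or on running time. The classes are obtained by a probabilistic argument, and we do not claim that the exponents are optimal.

**Paper structure.** Section 2 gives the model and the reduction. Section 3 constructs the graphs. Section 4 derives the lower bounds, and Section 5 lists what remains open. Appendix A covers related work, and Appendices B–D contain the proofs.

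## 2 Unlearning and masking systems

This section defines the unlearning model and the combinatorial objects used to analyze it. We then state the propositions that connect them. Logarithms have base two, $[t]=\{1,\dots,t\}$, and $H_2$ is the binary entropy function.

### 2.1 Learning–unlearning schemes

Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A dataset is a sequence of examples $(z,y)\in\mathcal X\times\{0,1\}$. It is *realizable* if some $h\in\mathcal H$ satisfies $h(z)=y$ on all of its examples.

**Definition 1 (Eluder dimension).** A sequence $(z_1,y_1),\dots,(z_t,y_t)$ is an *eluder sequence* if, for every $b\in[t]$, two hypotheses that fit the first $b-1$ examples disagree at $z_b$. The eluder dimension $\mathfrak e(\mathcal H)$ is the largest length of such a sequence.

**Definition 2 (Central-memory scheme).** A scheme with space $s$ consists of two randomized procedures, which may share random coins at no cost. The procedure $\mathsf{Learn}$ receives a dataset $D$ and stores a string $M$ of at most $s$ bits. The procedure $\mathsf{Unlearn}$ receives $M$, a set $I$ of positions, and the examples of $D$ at those positions. It announces whether the remaining examples are realizable.

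The scheme has *error* $\delta$ if, for every $D$ and $I$, the announcement is wrong with probability at most $\delta$. We write $\operatorname{Space}_\delta(\mathcal H,n)$ for the least space of such a scheme on datasets of size at most $n$.

In an $(\varepsilon,\delta)$-scheme of Cherapanamjeri et al., retraining returns the correct answer. Each outcome of unlearning has probability at most $e^\varepsilon$ times its probability under retraining, plus $\delta$. Such a scheme has error $\delta$ in the sense of Definition 2. Our lower bounds therefore apply to it for every $\varepsilon$.

### 2.2 Masking systems and their parameters

**Definition 3 (Masking system).** A masking system $P=(Z,(F_x)_{x\in Z})$ is a finite nonempty set $Z$ with a *mask* $F_x\subseteq Z\setminus\{x\}$ for each $x\in Z$. Its size is $|P|=|Z|$.

Equivalently, $P$ is a loopless directed graph with out-neighborhoods $F_x$. Each element of $Z$ will carry one hidden bit. The request that reveals the bit at $x$ will leave the examples at $F_x\cup\{x\}$ undeleted.

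**Definition 4 (Height and tournament number).** A *chain* in $P$ is a sequence $(z_1,x_1),\dots,(z_t,x_t)$ in $Z\times Z$ such that
$$z_a\in F_{x_b}\ \text{ for all }a<b,\qquad z_b\notin F_{x_b}\ \text{ for all }b.$$
The *height* $\operatorname{ht}(P)$ is the largest length of a chain. The *tournament number* $\tau(P)$ is the largest length of a sequence $x_1,\dots,x_t$ with $x_a\in F_{x_b}$ for all $a<b$.

The second kind of sequence is a chain with $z_b=x_b$. The points $z_b$ of any chain are distinct. Hence $1\le\tau(P)\le\operatorname{ht}(P)\le|P|$.

A *polymatroid* on $Z$ is a monotone submodular function $f:2^Z\to\mathbb R$ with $f(\varnothing)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$ and omit braces around singletons.

**Definition 5 (Rate).** The rate of $P$ is the largest number $\operatorname{rate}(P)$ such that every polymatroid $f$ on $Z$ satisfies
$$\frac1{|Z|}\sum_{x\in Z}f(x\mid F_x)\le\frac{f(Z)}{\operatorname{rate}(P)}.$$

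This is an averaged form of the linear programming bound for index coding of Blasiak, Kleinberg and Lubetzky (2013).

**Example 1 (The complete system).** Let $K_q$ have ground set $[q]$ and masks $F_x=[q]\setminus\{x\}$. Submodularity gives $\sum_x f(x\mid F_x)\le\sum_x f(x\mid[x-1])=f([q])$. Thus $\operatorname{rate}(K_q)\ge q$. Its height and tournament number both equal $q$.

**Definition 6 (Fitting class).** Let $|P|\ge2$ and $L=\lceil\log|P|\rceil$, and fix an injection $\nu:Z\to\{0,1\}^L$. The domain consists of the elements $z\in Z$, a *blank* $\bar z$ for each $z\in Z$, and *selectors* $\sigma_{p,c}$ for $p\in[L]$ and $c\in\{0,1\}$. A class $\mathcal H=\{h_x:x\in Z\}$ on this domain *fits* $P$ if, for every $x$,
$$h_x(x)=1,\qquad h_x(z)=0\ \ (z\in F_x),\qquad h_x(\bar z)=0\ \ (z\in Z),\qquad h_x(\sigma_{p,c})=\mathbf 1[\nu(x)_p\ne c].$$
The entries $h_x(z)$ with $z\in Z\setminus(F_x\cup\{x\})$ are unconstrained and are called *free*.

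### 2.3 Foundational propositions

Proposition 1 records the general upper bound. It combines the inequality $\log|\mathcal H|\le\mathfrak e(\mathcal H)$ of Hanneke (2024) with the mistake-counting scheme noted by Cherapanamjeri et al. Propositions 2 and 3 form our reduction.

**Proposition 1 (Counting upper bound).** Every class satisfies $\operatorname{Space}_0(\mathcal H,n)\le 2^{\mathfrak e(\mathcal H)}\lceil\log(n+1)\rceil$.

**Proposition 2 (Rate bounds space).** Let $\mathcal H$ fit $P$, and let $n=|P|+2L$. For every $\delta\in[0,1/2)$,
$$\operatorname{Space}_\delta(\mathcal H,n)\ge(1-H_2(\delta))\operatorname{rate}(P)-1.$$

**Proposition 3 (Height bounds eluder dimension).** Every masking system $P$ of size at least two has a fitting class $\mathcal H$ with
$$\mathfrak e(\mathcal H)\le(\operatorname{ht}(P)+2)(4L+5).$$

The proofs are in Appendix B. It remains to construct a system whose rate is much larger than both its height and the logarithm of its size.

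## 3 Products of masking systems

We use two operations. Substitution increases the rate, at a cost in height governed by the tournament number. The twisted square makes the tournament number small. The proofs for this section are in Appendix C.

### 3.1 Substitution

**Definition 7 (Substitution).** Let $G=(U,(C_u))$ and $P=(Z,(F_x))$ be masking systems. The system $G[P]$ has ground set $U\times Z$, and the mask of $(u,x)$ is
$$(C_u\times Z)\cup(\{u\}\times F_x).$$

**Proposition 4 (Substitution bounds).** For all $G$ and $P$,
$$\operatorname{rate}(G[P])\ge\operatorname{rate}(G)\operatorname{rate}(P),\qquad \operatorname{ht}(G[P])\le\operatorname{ht}(G)+\tau(G)\,(\operatorname{ht}(P)+1).$$

Substitution is the lexicographic product, and the first inequality adapts the supermultiplicativity theorem of Blasiak, Kleinberg and Lubetzky (2011). In the second inequality, the height of $G$ enters additively. Only its tournament number multiplies the height of $P$.

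### 3.2 Twisted squares

**Definition 8 (Twisted square).** Let $P=(Z,(F_x))$ be a masking system, $\Gamma$ a finite abelian group, and $r:Z\times Z\to\Gamma$ any map, called the *twist*. The system $T_r(P)$ has ground set $Z\times Z\times\Gamma$ and masks
$$C_{(i,j,\gamma)}=\bigl\{(i',j',\gamma'):\ i'\in F_i,\ \ j'\in F_j,\ \ \gamma'-\gamma=r(i,j')-r(i,j)\bigr\}.$$
When $|Z|$ is a prime power, we identify $Z$ with a finite field by any bijection. We then write $T(P)$ for the system with $\Gamma=Z$ and $r(i,j)=ij$.

An element $(i,j,\gamma)$ of $T(P)$ is a point $(j,\gamma)$ of the affine plane together with the line of slope $i$ through it. The elements of its mask are other points of that line, each carrying a different slope.

**Theorem 1 (Twisted squares).**

(a) For every system $P$ and every twist $r$, $\operatorname{rate}(T_r(P))\ge\operatorname{rate}(P)/2$.

(b) If $|P|$ is a prime power, then $\tau(T(P))\le2$ and $\operatorname{ht}(T(P))\le2\operatorname{ht}(P)+3$.

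(c) If $q=2^m$ with $m\ge 1$, then some twist $r$ with $\Gamma=\mathbb F_2$ satisfies $\tau(T_r(K_q))\le4m+3$.

Part (a) passes from an element to its mask in two steps. The first changes the coordinate $i$. The second moves the resulting set, as one block, along the coordinate $j$. Each step is an instance of $P$, and their costs add by a triangle inequality for polymatroids. The intermediate set appears only in the analysis. It is not a mask, so it creates no chains.

### 3.3 Iterated systems

Define
$$P_0=K_4,\qquad P_{k+1}=T(P_k)[P_k].$$
All sizes are powers of two, so the recursion is well defined.

**Theorem 2 (Separation of rate and height).**

(a) For every $k\ge0$,
$$\log|P_k|=2\cdot4^k,\qquad\operatorname{ht}(P_k)\le6\cdot4^k,\qquad\operatorname{rate}(P_k)\ge2^{2^k+1}.$$

(b) For every $m\ge2$, there is a system $Q$ with
$$\log|Q|=m(2m+1),\qquad\operatorname{ht}(Q)\le2^{2m+1}(4m+5)^{m-1},\qquad\operatorname{rate}(Q)\ge2^{m(m-1)}.$$

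The first family has height logarithmic in its size. The second has larger height, and its rate is close to the square root of its size.

## 4 Space lower bounds for unlearning

We now combine Theorem 2 with the reduction of Section 2. The proofs are in Appendix D.

### 4.1 Polylogarithmic eluder dimension

**Theorem 3 (Stretched-exponential lower bound).** Let $k\ge0$, $L=2\cdot4^k$ and $n=2^L+2L$. There is a class $\mathcal H$ with $|\mathcal H|\le n$, $|\mathcal X|\le2n$ and $\mathfrak e(\mathcal H)\le26L^2$ such that, for every $\delta\in[0,1/2)$,
$$\operatorname{Space}_\delta(\mathcal H,n)\ge(1-H_2(\delta))\,2^{\sqrt{L/2}+1}-1.$$

**Corollary 1 (Worst-case dependence on the eluder dimension).** For an integer $d\ge104$, let $s_\delta(d)$ be the maximum of $\operatorname{Space}_\delta(\mathcal H,2^d)$ over classes with $\mathfrak e(\mathcal H)\le d$ and $\log|\mathcal X|\le d$. For every $\delta\in[0,1/2)$,
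$$(1-H_2(\delta))\,2^{d^{1/4}/7}-1\ \le\ s_\delta(d)\ \le\ (d+1)2^d.$$
In particular, no polynomial in $\mathfrak e(\mathcal H)$, $\log|\mathcal H|$, $\log|\mathcal X|$ and $\log n$ bounds $\operatorname{Space}_\delta(\mathcal H,n)$ for all classes and all $n$.

The classes of Theorem 3 are easy in the neighboring models. Under insertions alone, it suffices to keep the at most $\mathfrak e(\mathcal H)+1$ examples that shrink the set of consistent hypotheses. This takes $O(\log^3n)$ bits. In the ticketed model, each deleted example comes with a short string issued during learning. Cherapanamjeri et al. give a ticketed scheme with space $O(\mathfrak s\log|\mathcal X|\log n)$, where $\mathfrak s\le\mathfrak e(\mathcal H)$ is the star number. Here that bound is $O(\log^4n)$.

### 4.2 Space polynomial in the dataset size

The next result shows that allowing a small power of $n$ does not restore a polynomial dependence on the eluder dimension.

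**Theorem 4 (Polynomial lower bound).** For infinitely many $n$, there is a class $\mathcal H$ with $|\mathcal H|\le n$, $|\mathcal X|\le2n$ and $\mathfrak e(\mathcal H)\le2^{O(\sqrt{\log n}\,\log\log n)}$ such that, for every $\delta\in[0,1/2)$,
$$\operatorname{Space}_\delta(\mathcal H,n)\ge(1-H_2(\delta))\sqrt n\;2^{-O(\sqrt{\log n})}-1.$$
Consequently, there is no general upper bound $\operatorname{poly}(\mathfrak e(\mathcal H),\log|\mathcal X|)\cdot n^{c}$ with a constant $c<1/2$.

### 4.3 A consequence for index coding

In index coding, a sender holds one message for each vertex of a directed side-information graph. Each vertex knows the messages of its out-neighbors and must recover its own message from a common broadcast. The broadcast rate is the infimum, over all codes and message lengths, of broadcast length divided by message length. It is at least the size of the largest acyclic induced subgraph (Bar-Yossef et al., 2011). A single twisted square shows that it has no upper bound in terms of that size.

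**Corollary 2 (Index coding).** For every prime power $q$, there is a side-information graph on $N=q^3$ vertices with no acyclic induced subgraph on three vertices and with broadcast rate at least $N^{1/3}/2$.

## 5 Discussion

The eluder dimension bounds the memory needed for insertions and for ticketed deletions, up to logarithmic factors. For deletions with central memory, the worst-case dependence on it is $2^{d^{\Theta(1)}}$. A parameter that characterizes central memory up to polynomial factors must account for the rate of Definition 5, which short eluder sequences do not control.

Three questions remain. The exponent of $d$ in Corollary 1 lies between $1/4$ and $1$. We do not know whether one class can have both polylogarithmic eluder dimension and space $n^{\Omega(1)}$. Finally, our datasets are not realizable before deletion, so the argument does not address learners that are promised realizable data and may return any consistent hypothesis.

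## Appendix A: Related work

### A.1 Memory in machine unlearning

Cao and Yang (2015) proposed storing sums over the training examples, from which deleted examples can be subtracted. Sekhari et al. (2021) gave approximate unlearning algorithms for convex losses whose stored statistics do not grow with the dataset. Ghazi et al. (2023) introduced ticketed schemes, built them from mergeable summaries, and showed that thresholds need linear central memory. More recent work studies memorization in forget-only unlearning (Radić et al., 2026) and exact unlearning after data curation (Jayraj et al., 2026).

The closest work is that of Cherapanamjeri et al. (2025), whose model and question we adopt. Their linear lower bound at constant Littlestone dimension, like the bound for thresholds, concerns a class of large eluder dimension. Table 1 compares the results that relate central memory to the eluder dimension.

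*Table 1: Central-memory lower bounds for realizability testing.*

| Source | Eluder dimension | Lower bound in bits |
|---|---|---|
| Cherapanamjeri et al., every class | $d$ | $\Omega(\min\{n,d\})$ |
| Cherapanamjeri et al., parities | $d$ | $\Omega(d^2)$ |
| Theorem 3 | $d=O(\log^2n)$ | $2^{\Omega(d^{1/4})}$ |
| Theorem 4 | $n^{o(1)}$ | $n^{1/2-o(1)}$ |

### A.2 Eluder dimension

Russo and Van Roy (2013) introduced the eluder dimension for sequential decision making. Li et al. (2022) and Hanneke (2024) studied its combinatorial version and its relation to other dimensions. Li et al. also used classes with randomly filled entries to separate such dimensions. Proposition 3 is a first-moment argument of this standard kind, combined with Turán's theorem.

### A.3 Index coding and graph products

Proposition 2 treats deleted examples as side information in an index coding problem. The term "fits" follows Bar-Yossef et al. (2011), who characterized scalar linear codes by the least rank of a fitting matrix. This rank is nearly linear for dense random graphs (Golovnev et al., 2018). Rank bounds do not apply to arbitrary summaries, and nonlinear codes can be much shorter than linear ones (Lubetzky and Stav, 2009).

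Blasiak et al. (2011, 2013) developed the entropy bound and its behavior under lexicographic products. Their powers of the five-cycle have independence number $2^k$ and broadcast rate $(5/2)^k$. These quantities are polynomially related, so that example does not decide the unlearning question.

The system $T(K_q)$ is a graph on incident point–line pairs. Related graphs give explicit Ramsey constructions (Codenotti et al., 2000; Kostochka et al., 2010). The pattern of alternating an amplifying product with one that restores a second parameter is familiar from the zig-zag construction (Reingold et al., 2002).

### A.4 Summary of the new ingredients

The new ingredients are the twisted square with its rate bound, the height bound for substitution, and the reduction that connects these parameters to unlearning. To our knowledge, Theorem 3 is the first central-memory lower bound for realizability testing that is superpolynomial in $\mathfrak e(\mathcal H)+\log|\mathcal X|+\log n$.

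## Appendix B: Proofs of the foundational propositions

**Proof of Proposition 1.** Start with $V=\mathcal H$. While $|V|\ge2$, choose an input on which $V$ disagrees, give it a label assigned by at least half of $V$, and discard the hypotheses that assign the other label. The chosen examples form an eluder sequence, and after $t$ steps $|V|\ge|\mathcal H|/2^t$. If $|\mathcal H|>2^{\mathfrak e(\mathcal H)}$, the process makes more than $\mathfrak e(\mathcal H)$ steps, which is impossible. Hence $|\mathcal H|\le2^{\mathfrak e(\mathcal H)}$.

The procedure $\mathsf{Learn}$ stores the number of mistakes of each hypothesis. The procedure $\mathsf{Unlearn}$ subtracts the mistakes on the deleted examples and checks whether some count is zero. ∎

**Proof of Proposition 2.** Fix a scheme with space $s$ and error $\delta$.

*The dataset.* Let $\xi$ be uniform on $\{0,1\}^Z$. The dataset has one fixed position for each $z\in Z$. This position holds $(z,0)$ if $\xi_z=1$ and $(\bar z,0)$ if $\xi_z=0$. The last $2L$ positions hold the examples $(\sigma_{p,c},0)$. The dataset has size $n$.

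*The requests.* For $x\in Z$, put $S_x=Z\setminus(F_x\cup\{x\})$. Request $x$ deletes the positions of all $z\in S_x$ and all selectors $\sigma_{p,c}$ with $c\ne\nu(x)_p$. The request, including its examples, is determined by $x$ and $\xi_{S_x}$.

Only $h_x$ fits the remaining selectors. This hypothesis vanishes on $F_x$ and on all blanks, and $h_x(x)=1$. The remaining dataset is therefore realizable exactly when $\xi_x=0$.

Let $R$ be all coins of both procedures, and put $W=(M,R)$. The answer to request $x$ is a function of $(W,\xi_{S_x})$ and predicts $\xi_x$ with error at most $\delta$. The bit $\xi_x$ is uniform and independent of $\xi_{S_x}$, so Fano's inequality gives
$$I(\xi_x;W\mid\xi_{S_x})\ge1-H_2(\delta).\tag{1}$$

*The polymatroid.* Independence of the bits gives $I(\xi_B;W)=|B|-H(\xi_B\mid W)$ for $B\subseteq Z$. This function of $B$ is monotone. It is supermodular because conditional entropy is submodular. Hence
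$$f(A)=I(\xi;W)-I(\xi_{Z\setminus A};W)$$
is a polymatroid. By the chain rule,
$$f(x\mid F_x)=I(\xi_{S_x\cup\{x\}};W)-I(\xi_{S_x};W)=I(\xi_x;W\mid\xi_{S_x}).$$
The coins are independent of $\xi$, and $M$ takes fewer than $2^{s+1}$ values. Thus $f(Z)=I(\xi;M\mid R)\le s+1$. Definition 5 and (1) now give $1-H_2(\delta)\le(s+1)/\operatorname{rate}(P)$. ∎

**Proof of Proposition 3.** Put $\eta=\operatorname{ht}(P)$, and fill the free entries with independent fair bits.

Consider an eluder sequence. Its inputs are distinct, and it contains no blanks. For each $p$, it contains at most one of $\sigma_{p,0}$ and $\sigma_{p,1}$, since the value at one determines the value at the other. Selectors therefore contribute at most $L$ terms.

Fix a label $y$, and let $z_1,\dots,z_t$ be inputs in $Z$ that occur with label $y$, in their order of appearance. By Definition 1, there are $x_1,\dots,x_t\in Z$ with
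$$h_{x_b}(z_a)=y\ \ (a<b),\qquad h_{x_b}(z_b)\ne y.\tag{2}$$
The $x_b$ are distinct, because $h_{x_a}$ and $h_{x_b}$ differ at $z_a$ when $a<b$. For a given $t$, there are at most $2^{2Lt}$ choices of distinct $z_b$ and distinct $x_b$. We fix one choice and bound the probability of (2). Different pairs $(a,b)$ refer to different entries.

*Label $0$.* Take $t=\eta(4L+5)$. We may assume that $z_b\notin F_{x_b}$ for all $b$, since otherwise (2) is impossible. Form a graph on $[t]$ by joining $a<b$ when $z_a\notin F_{x_b}$. Every independent set gives a chain in $P$, so it has size at most $\eta$. By Turán's theorem, the graph has at least
$$\frac t2\Bigl(\frac t\eta-1\Bigr)=(2L+2)t$$
edges. For each edge, the entry $h_{x_b}(z_a)$ is either free or fixed to $1$, and (2) requires it to be $0$. The probability of (2) is thus at most $2^{-(2L+2)t}$. The union bound over all choices gives $2^{-2t}\le1/4$.

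*Label $1$.* Take $t=4L+7$. For each $b$, at most one entry $h_{x_b}(z_a)$ is fixed to $1$. At least $\binom t2-t=(2L+2)t$ of the entries with $a<b$ are therefore free or fixed to $0$, and (2) requires them all to be $1$. The union bound again gives at most $1/4$.

Some filling avoids both events. In the resulting class, every eluder sequence has length at most
$$\bigl(\eta(4L+5)-1\bigr)+(4L+6)+L\le(\eta+2)(4L+5).\qquad∎$$

## Appendix C: Proofs for products of masking systems

**Polymatroid facts.** Let $f$ be a polymatroid on a set $\Omega$. Submodularity and monotonicity give $f(A\mid B')\le f(A\mid B)$ whenever $B\subseteq B'$. Since $f(A\mid C)\le f(A\cup B\mid C)=f(A\mid B\cup C)+f(B\mid C)$, we obtain the triangle inequality
$$f(A\mid C)\le f(A\mid B)+f(B\mid C).\tag{3}$$

Next, let $P=(Z,(F_x))$ be a masking system, and let $C$ and $E_x$, for $x\in Z$, be arbitrary subsets of $\Omega$. Write $E(B)=\bigcup_{x\in B}E_x$. The function $g(B)=f(E(B)\mid C)$ is a polymatroid on $Z$. Indeed, it is monotone, it vanishes on $\varnothing$, and its submodularity follows from that of $f$ and from $E(B\cap B')\subseteq E(B)\cap E(B')$. Applying Definition 5 to $g$ gives
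$$\frac1{|Z|}\sum_{x\in Z}f\bigl(E_x\mid C\cup E(F_x)\bigr)\le\frac{f(E(Z)\mid C)}{\operatorname{rate}(P)}\le\frac{f(\Omega)}{\operatorname{rate}(P)}.\tag{4}$$

**Proof of Proposition 4.** *Rate.* Let $f$ be a polymatroid on $U\times Z$. For fixed $u$, apply (4) to $P$ with $E_x=\{(u,x)\}$ and $C=C_u\times Z$. This gives
$$\frac1{|Z|}\sum_{x\in Z}f\bigl((u,x)\mid(C_u\times Z)\cup(\{u\}\times F_x)\bigr)\le\frac{f(\{u\}\times Z\mid C_u\times Z)}{\operatorname{rate}(P)}.$$
Average over $u$, and apply (4) to $G$ with $E_u=\{u\}\times Z$ and $C=\varnothing$. The average is at most $f(U\times Z)/(\operatorname{rate}(G)\operatorname{rate}(P))$.

*Height.* Consider a chain in $G[P]$. Write its $b$-th point as $(w_b,z_b)$, and let its $b$-th mask be that of $(u_b,x_b)$. Then
$$w_a\in C_{u_b}\cup\{u_b\}\ \ (a<b),\qquad w_b\notin C_{u_b}.\tag{5}$$
Call $w\in U$ *active* if $w=w_a=u_b$ for some $a\le b$.

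First, at most $\tau(G)$ elements are active. Let $w\ne w'$ be active, with first occurrences $a<a'$ in the sequence $(w_b)$. There is $b\ge a'$ with $u_b=w'$. Since $a<b$, condition (5) gives $w\in C_{w'}$. The active elements, ordered by first occurrence, thus form a sequence of the kind counted by $\tau(G)$.

Second, at most $\operatorname{ht}(G)$ indices $b$ have $w_b$ inactive. For two such indices $a<b$, we have $w_a\ne u_b$, so $w_a\in C_{u_b}$ by (5). The corresponding pairs $(w_b,u_b)$ form a chain in $G$.

Third, for any fixed $w$, at most $\operatorname{ht}(P)+1$ indices $b$ have $w_b=w$. At each such index except the first, the mask contains an earlier point of $\{w\}\times Z$ and omits the current one. This forces $u_b=w$, since a mask with $u_b\ne w$ contains all or none of $\{w\}\times Z$. The pairs $(z_b,x_b)$ at these later indices therefore form a chain in $P$.

Together, the three counts bound the length by $\operatorname{ht}(G)+\tau(G)(\operatorname{ht}(P)+1)$. ∎

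**Proof of Theorem 1.** (a) Let $f$ be a polymatroid on $U=Z\times Z\times\Gamma$. For $u=(i,j,\gamma)$, define the intermediate set
$$A_u=\{(i',j,\gamma):i'\in F_i\}.$$
By (3),
$$f(u\mid C_u)\le f(u\mid A_u)+f(A_u\mid C_u).\tag{6}$$

For the first term, fix $(j,\gamma)$ and apply (4) with $E_i=\{(i,j,\gamma)\}$ and $C=\varnothing$. Since $E(F_i)=A_u$, the average of $f(u\mid A_u)$ over $i$ is at most $f(U)/\operatorname{rate}(P)$. The same bound holds for the average over all $u$.

For the second term, fix $i\in Z$ and $c\in\Gamma$, and define the blocks
$$E_j=\{(i',j,r(i,j)+c):i'\in F_i\},\qquad j\in Z.$$
For $u=(i,j,r(i,j)+c)$, we have $A_u=E_j$, and Definition 8 gives $C_u=E(F_j)$. By (4), the average of $f(A_u\mid C_u)$ over $j$ is at most $f(U)/\operatorname{rate}(P)$. The map $(i,j,c)\mapsto(i,j,r(i,j)+c)$ is a bijection onto $U$, so the same bound holds for the average over all $u$.

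Averaging (6) gives $|U|^{-1}\sum_uf(u\mid C_u)\le2f(U)/\operatorname{rate}(P)$.

(b) Suppose that $u_b=(i_b,j_b,\gamma_b)$, for $b=1,2,3$, satisfy $u_1,u_2\in C_{u_3}$ and $u_1\in C_{u_2}$. The first two memberships give $\gamma_1-\gamma_2=i_3(j_1-j_2)$. The third gives $\gamma_1-\gamma_2=i_2(j_1-j_2)$ and $j_1\in F_{j_2}$, so $j_1\ne j_2$. Hence $i_2=i_3$, which contradicts $i_2\in F_{i_3}$. Thus $\tau(T(P))\le2$.

Now consider a chain whose $b$-th point is $(i'_b,j'_b,\gamma'_b)$ and whose $b$-th mask is that of $(i_b,j_b,\gamma_b)$. Let $\pi_b=(j'_b,\gamma'_b)$, and let $\ell_b$ be the line of slope $i_b$ through $(j_b,\gamma_b)$. For $a<b$,
$$i'_a\in F_{i_b},\qquad j'_a\in F_{j_b},\qquad\pi_a\in\ell_b.$$
For $a=b$, at least one of these conditions fails. The indices at which the first fails give a chain in $P$, and so do the indices at which the second fails.

Suppose that the third fails at four indices $b_1<b_2<b_3<b_4$. The points $\pi_{b_1}$ and $\pi_{b_2}$ differ, since only the first lies on $\ell_{b_2}$. Both lie on $\ell_{b_3}$ and on $\ell_{b_4}$, so these lines coincide. This contradicts $\pi_{b_3}\in\ell_{b_4}\setminus\ell_{b_3}$. The chain therefore has length at most $2\operatorname{ht}(P)+3$.

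(c) Choose the entries of $r:[q]\times[q]\to\mathbb F_2$ independently and uniformly, and put $t=4m+4$. Fix a sequence $u_b=(i_b,j_b,\gamma_b)$, $b\in[t]$. If $u_a\in C_{u_b}$ for all $a<b$, then the $i_b$ are distinct, the $j_b$ are distinct, and
$$r(i_b,j_a)=r(i_b,j_b)+\gamma_a-\gamma_b\qquad(a<b).$$
Given the entries $r(i_b,j_b)$, these equations prescribe $\binom t2$ further distinct entries. They hold with probability $2^{-t(t-1)/2}$. There are $2^{(2m+1)t}$ sequences, and $(t-1)/2>2m+1$. Some twist therefore admits no such sequence. ∎

**Proof of Theorem 2.** (a) We have $|P_0|=4$ and $|P_{k+1}|=|P_k|^4$, so $\log|P_k|=2\cdot4^k$.

Write $v_k=\operatorname{rate}(P_k)$. Example 1 gives $v_0\ge4$. Proposition 4 and Theorem 1(a) give $v_{k+1}/2\ge(v_k/2)^2$. Hence $v_k/2\ge2^{2^k}$.

Write $\eta_k=\operatorname{ht}(P_k)$, so that $\eta_0=4$. Proposition 4 and Theorem 1(b) give
$$\eta_{k+1}\le(2\eta_k+3)+2(\eta_k+1)=4\eta_k+5.$$
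Thus $\eta_{k+1}+2\le4(\eta_k+2)$, and $\eta_k\le6\cdot4^k$.

(b) Let $G=T_r(K_{2^m})$, with the twist of Theorem 1(c). Put $g=2^{2m+1}$ and $\theta=4m+3$, and note that $\theta\le g$. Then $|G|=g$, $\operatorname{ht}(G)\le g$ and $\tau(G)\le\theta$. Example 1 and Theorem 1(a) give $\operatorname{rate}(G)\ge2^{m-1}$.

Define $Q_1=G$ and $Q_{k+1}=G[Q_k]$. Then $|Q_k|=g^k$, and Proposition 4 gives
$$\operatorname{rate}(Q_k)\ge2^{(m-1)k},\qquad\operatorname{ht}(Q_{k+1})\le2g+\theta\operatorname{ht}(Q_k).$$
By induction, $\operatorname{ht}(Q_k)\le g(\theta+2)^{k-1}$. Take $Q=Q_m$. ∎

## Appendix D: Proofs of the space lower bounds

**Proof of Theorem 3.** By Theorem 2(a), the system $P_k$ has size $2^L$, height at most $3L$, and rate at least $2^{\sqrt{L/2}+1}$. Let $\mathcal H$ be the fitting class supplied by Proposition 3. It has $2^L\le n$ hypotheses and $2^{L+1}+2L\le2n$ inputs. Since $L\ge2$,
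$$\mathfrak e(\mathcal H)\le(3L+2)(4L+5)\le26L^2.$$
Proposition 2 gives the space bound. ∎

**Proof of Corollary 1.** The upper bound follows from Proposition 1. For the lower bound, take the largest $k$ with $104\cdot16^k\le d$, and consider the class of Theorem 3. Its eluder dimension is at most $26L^2=104\cdot16^k\le d$. Both $n$ and $|\mathcal X|$ are at most $2^{L+2}\le2^d$. Maximality of $k$ gives
$$\sqrt{L/2}=2^k>\tfrac12(d/104)^{1/4}>d^{1/4}/7.$$
A scheme for datasets of size at most $2^d$ also handles datasets of size $n$, which proves the lower bound. The last assertion follows because $\mathfrak e(\mathcal H)$, $\log|\mathcal H|$, $\log|\mathcal X|$ and $\log n$ are all at most $d$. ∎

**Proof of Theorem 4.** For $m\ge2$, take the system $Q$ of Theorem 2(b), and put $L=m(2m+1)$ and $n=2^L+2L$. Then $m=\Theta(\sqrt{\log n})$. Proposition 3 gives a fitting class with at most $n$ hypotheses, at most $2n$ inputs, and eluder dimension $2^{O(m\log m)}$. Moreover,
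$$\operatorname{rate}(Q)\ge2^{m(m-1)}=2^{L/2-3m/2}=\sqrt n\;2^{-O(\sqrt{\log n})}.$$
Proposition 2 gives the space bound. On this family, every fixed polynomial in $\mathfrak e(\mathcal H)$ and $\log|\mathcal X|$ is $n^{o(1)}$, which proves the last assertion. ∎

**Proof of Corollary 2.** Use the ground set $U$ of $T(K_q)$, and let vertex $u$ know the messages outside $C_u\cup\{u\}$. An acyclic induced subgraph can be ordered so that no vertex knows the message of an earlier vertex. Each earlier vertex then lies in the mask of each later one. By Theorem 1(b), the subgraph has at most two vertices.

Let the messages $\xi_u$ be independent uniform $t$-bit strings, and let $W$ be the broadcast. As in the proof of Proposition 2, $f(A)=I(\xi;W)-I(\xi_{U\setminus A};W)$ is a polymatroid. Correct decoding gives $f(u\mid C_u)=t$ for every $u$. By Example 1 and Theorem 1(a), $H(W)\ge f(U)\ge tq/2$. The broadcast rate is therefore at least $q/2=N^{1/3}/2$. ∎
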